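# When XOR Is the Only Obstruction: Representational Lower Bounds of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ling showed that an XOR contained in a function can prevent a Bayesian network from representing it, and conjectured that nothing else can. We prove a converse to their theorem. Take any Augmented Naive Bayes of bounded order without V-structures, such as Naive Bayes or TAN, and a function in which no single attribute has much influence. If the function has no XOR between two sets of attributes that the network leaves unconnected, then the network represents it with small error, however many attributes there are. It suffices that such XORs are rare. Without the assumption on influences, the conclusion holds once a bounded number of attributes are made parents of all the others.

## 1. Introduction

A Bayesian network classifier describes the joint distribution of nominal attributes $A_1,\dots,A_n$ and a class $C\in\{+1,-1\}$ by a directed acyclic graph and a conditional probability table for each node. It assigns an example $x=(x_1,\dots,x_n)$ to the more probable class. In an Augmented Naive Bayes (ANB), the class is a parent of every attribute, so that

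$$P(x,c)=P(c)\prod_{i=1}^n P(x_i\mid x_{pa(i)},c),$$

where $pa(i)$ is the set of attribute parents of $A_i$.

The *order* of a network is the largest number of parents of a node, counting the class. Naive Bayes has order 1, and Tree Augmented Naive Bayes, or TAN (Friedman et al., 1997), has order 2. An ANB has *no V-structures* if the attribute parents of each attribute are pairwise adjacent. This is automatic for orders 1 and 2.

A structure *represents* a function $f$ if some choice of tables gives $P(x,f(x))>P(x,-f(x))$ for every $x$. Upper bounds on representational power exhibit patterns in a truth table that rule this out. A lower bound has the harder task of producing the tables from the absence of such patterns.

We prove a lower bound in which the only pattern is an XOR on four examples. Each of its two inputs may be a set of attributes. For functions with small influences, the error that an ANB without V-structures must make is small if and only if XORs between unconnected sets are rare.

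## 2. Related Work

Zhang and Ling (2002; see also Ling & Zhang, 2002) say that $f$ contains an $m$-XOR if it becomes the parity of $m$ attributes when each of these is restricted to two values and the rest are fixed. The largest such $m$ is the order of $f$. They proved that a network of order $m$ represents no function of higher order, and proposed the converse.

**Conjecture 1** *Every function of order $m$ is represented by a Bayesian network of order $m$.*

Taken literally, this fails for $m=1$. The function $x_1x_2\vee x_3x_4$ is monotone, so it contains no 2-XOR, but it is not linearly separable. Even so, an XOR is responsible. It appears when each of the pairs $(x_1,x_3)$ and $(x_2,x_4)$ is restricted to the values $(1,0)$ and $(0,1)$. The question is therefore whether XORs between *sets* of attributes are the only obstruction.

For Naive Bayes on binary attributes this is a classical question of threshold logic. Functions with no such XOR are called 2-asummable (Elgot, 1961). Some of them are not linearly separable (Muroga, 1971; Taylor & Zwicker, 1995), so a converse needs an additional hypothesis. Debreu (1960) derived additive representations from related independence conditions, but he assumed a continuous preference order on a product of connected spaces.

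For other structures, the known characterizations concern real-valued scores. Jaeger (2003) and Varando et al. (2015) described decision functions as signs of polynomials. Varando et al. (2018) characterized the log-odds of a Markov classifier by vanishing second differences, in the spirit of Hammersley and Clifford (1971), and deduced XOR obstructions. We are given only the signs and must recover a score. Our result can thus be read as a Hammersley–Clifford theorem for decision functions.

Matulef et al. (2010) and Mossel and Neeman (2015) recognize approximate linear threshold functions with small influences by their nearly extremal Fourier weight or noise stability. Those criteria do not involve XOR, and a TAN function such as $\operatorname{sign}\sum_i x_iy_i$ is far from extremal in both. To our knowledge, the converse proved here is new even for Naive Bayes.

Two of our tools are known in other forms. Lemma 4 is a limit version of the decomposition and central limit theorem of De and Servedio (2014), and is close to the results of Herry et al. (2024). The energy argument in Theorem 2 is the regularity lemma presented by Jones (2016). We prove both in the form needed.

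## 3. XORs and Network Structure

### 3.1 The Measures for Functions and Networks

We identify attributes with their indices. Errors are measured under a *$q$-bounded* distribution, meaning a product distribution in which every value of every attribute has probability at least $1/q$. The uniform distribution qualifies when each attribute has at most $q$ values. Norms are $L^2$ norms unless marked otherwise.

Let $E_S$ average over the attributes in $S$, and put $D_i=I-E_{\{i\}}$. Every real function has the orthogonal decomposition

$$u=\sum_R u_R,\qquad u_R=E_{R^c}\prod_{i\in R}D_i\,u .$$

Its part of degree $j$ is $\Pi_ju=\sum_{|R|=j}u_R$.

**Definition 1** *The influence and the damped influence of attribute $i$ on $u$ are*

$$\mathrm{Inf}_i(u)=\sum_{R\ni i}\|u_R\|^2,\qquad \mathrm{Inf}^*_i(u)=\sum_{R\ni i}2^{-|R|}\|u_R\|^2 .$$

For a function with values $\pm1$, the influence is twice the probability that redrawing attribute $i$ changes the class. Since $\mathrm{Inf}_i^*\le \mathrm{Inf}_i$, a bound on damped influences is the weaker assumption.

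**Definition 2** *A graph $H$ on the attributes is $m$-sparse if it comes with an acyclic orientation in which each vertex has at most $m-1$ parents. The space $L(H)$ consists of sums of real functions, each depending only on a clique of $H$. The error of $f$ is*

$$\mathrm{err}_H(f)=\min_{p\in L(H)}\Pr[f(x)p(x)\le0].$$

The arcs among the attributes of an ANB of order $m$ form an $m$-sparse graph, its *attribute graph*.

Given examples $x$ and $x'$, let $x^S$ agree with $x'$ on $S$ and with $x$ elsewhere.

**Definition 3** *Let $S$ and $T$ be disjoint sets of attributes, called blocks. The pair $x,x'$ gives an XOR of $f$ across $(S,T)$ if*

$$f(x)=f(x^{S\cup T})\ne f(x^S)=f(x^T).$$

*The XOR is unsupported by $H$ if no edge of $H$ joins $S$ to $T$.*

**Definition 4** *Let $H$ be $m$-sparse and $\theta=1/(4m)$. Independently label each attribute 1, 2 or 0, with probabilities $\theta$, $\theta$ and $1-2\theta$. Among the attributes whose parents all have label 0, let $S$ be those labelled 1 and $T$ those labelled 2. The XOR density $\delta_H(f)$ is the probability that two independent random examples give an XOR across $(S,T)$.*

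No edge joins these blocks. Hence $\delta_H(f)=0$ if $f$ has no unsupported XOR. Since $(1-2\theta)^{m-1}\ge1/2$, every attribute $i$ and every pair of distinct nonadjacent attributes $i,j$ satisfy

$$\Pr[i\in S]=\Pr[i\in T]\ge\theta/2,\qquad \Pr[i\in S,\ j\in T]\ge\kappa:=\theta^2/4. \tag{1}$$

### 3.2 The Upper Bound

The next two lemmas are essentially known (Varando et al., 2015, 2018).

**Lemma 1** *Let $G$ be an ANB without V-structures, with attribute graph $H$. Then $G$ represents $f$ if and only if $fp>0$ everywhere for some $p\in L(H)$.*

**Proof:** If $G$ represents $f$, perturb its tables to make them positive. The log-odds is then a sum of functions of the cliques $\{i\}\cup pa(i)$.

Conversely, take the joint distribution with weights $e^{p(x)}$ on $(x,+1)$ and $1$ on $(x,-1)$. Each class-conditional distribution is a product of clique factors. Let $i$ be the last attribute in a topological order. The factors containing $i$ involve only $\{i\}\cup pa(i)$, so its conditional distribution depends only on $pa(i)$. Summing it out leaves a factor on the clique $pa(i)$. By induction, the distribution factorizes along $G$. □

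Thus $\mathrm{err}_H(f)$ is the distance from $f$ to the functions that $G$ represents.

**Lemma 2** *If $\mathrm{err}_H(f)=0$, then $f$ has no unsupported XOR. In general, $\delta_H(f)\le4\,\mathrm{err}_H(f)$.*

**Proof:** If no edge joins $S$ and $T$, no clique meets both. Every $p\in L(H)$ then satisfies

$$p(x)+p(x^{S\cup T})=p(x^S)+p(x^T).$$

So $fp$ cannot be positive at all four points of an XOR. In Definition 4, each of the four points has the given product distribution, and a union bound finishes the proof. □

## 4. The Representational Lower Bound of ANB

This section proves the converse: *for fixed $m$ and $q$, if $\delta_H(f)$ and all damped influences of $f$ are small, then $\mathrm{err}_H(f)$ is small, uniformly in $n$ and $H$.*

We first show that a function with few XORs is close to a real function of low degree. A limit of such functions with vanishing influences depends only on Gaussian variables. The absence of XORs then forces it to be monotone along every direction of the Gaussian space, and hence to be a half-space.

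### 4.1 Few XORs Imply Low Degree

**Lemma 3** *For all integers $k,M\ge1$,*

$$\sum_{|R|\ge k}\|f_R\|^2\le16m\Big(k^{-1/2}+\frac4M+2\sqrt{8M\,\delta_H(f)}\Big).$$

**Proof:** Fix $S$, $T$ and the values outside $S\cup T$. Then $f$ is a matrix $f(u,v)$, whose rows are assignments to $S$ and whose columns are assignments to $T$. Let $\delta'$ be its XOR probability. Put

$$\mu(u)=\mathbb E_vf(u,v),\qquad d(u,u')=\mathbb E_v|f(u,v)-f(u',v)|.$$

Let $\pi^+$ and $\pi^-$ be the probabilities over $v$ that $f(u,v)$ is larger, respectively smaller, than $f(u',v)$. Then

$$d(u,u')=|\mu(u)-\mu(u')|+r(u,u'),\qquad r=4\min(\pi^+,\pi^-).$$

For independent rows, $\delta'=\mathbb E[2\pi^+\pi^-]$, so $\mathbb Er^2\le8\delta'$.

Now let $(u,u')$ be any coupling of two random rows. Cut $[-1,1]$ into $M$ equal intervals. Draw $u''$ from the row distribution conditioned on $\mu(u'')$ lying in the same interval as $\mu(u)$.

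Relative to two independent rows, $(u,u'')$ has a density with second moment at most $M$. The density of $(u',u'')$ is a conditional expectation of this one, so it obeys the same bound. By Cauchy–Schwarz, $r$ has mean at most $\sqrt{8M\delta'}$ on each of these pairs. The triangle inequality through $u''$ gives

$$\mathbb E\,d(u,u')\le\mathbb E|\mu(u)-\mu(u')|+\frac4M+2\sqrt{8M\delta'}. \tag{2}$$

Obtain $u'$ from $u$ by redrawing each attribute of $S$ with probability $1/k$. Average (2) over everything that was fixed, and put $\lambda(s)=1-(1-1/k)^s$.

The left side becomes $\sum_R\mathbb E[\lambda(|R\cap S|)]\,\|f_R\|^2$. By concavity and (1),

$$\mathbb E\,\lambda(|R\cap S|)\ge\frac\theta2\lambda(|R|)\ge\frac1{16m}\qquad\text{when }|R|\ge k.$$

On the right side, $\mu=E_Tf$, so

$$\mathbb E|\mu(u)-\mu(u')|^2\le\frac2k\sum_R\mathbb E\big[|R\cap S|\,\mathbf 1_{R\cap T=\emptyset}\big]\,\|f_R\|^2\le\frac1k .$$

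For the last step, condition on $S\cup T$. Its division into $S$ and $T$ is uniform, so the inner expectation is $s2^{-s}\le1/2$, where $s=|R\cap(S\cup T)|$. Jensen's inequality completes the proof. □

### 4.2 Limits of Functions with Small Influences

Consider a sequence of $q$-bounded product spaces indexed by $t$. All limits in $t$ are taken along a fixed nonprincipal ultrafilter. We use two standard facts.

- **Loeb measure** (Loeb, 1975). The ultraproduct of the spaces carries a probability measure. A sequence $u_t$ that is bounded in $L^r$ for each $r<\infty$ defines a random variable $u=\lim u_t$ on it. This construction respects sums, products, expectations and measure-preserving maps.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). A function of degree at most $j$ satisfies $\|u\|_r\le C(j,r,q)\|u\|$ for $2\le r<\infty$.

In particular, a sequence of bounded degree and bounded norm has a limit. Call such a sequence *diffuse* if $\lim\max_i\mathrm{Inf}_i(u_t)=0$.

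Let $\mathcal D_j$ consist of the limits of diffuse sequences that are homogeneous of degree $j$. It is closed in $L^2$, because an ultraproduct of Hilbert spaces is complete and $\max_i\|D_iu\|\le\|u\|$.

Homogeneous parts of diffuse sequences are diffuse. So are products, by hypercontractivity and the identity

$$vw-(E_{\{i\}}v)(E_{\{i\}}w)=(D_iv)w+(E_{\{i\}}v)(D_iw).$$

For each attribute choose a real orthonormal basis containing the constant 1. Its members are bounded by $\sqrt q$. An *index* $\alpha$ is a set of attributes, with a nonconstant basis function chosen for each. Let $\phi_\alpha$ be the product of the chosen functions, and put $\hat u(\alpha)=\mathbb E[u\phi_\alpha]$.

Suppose $u$ is homogeneous of degree $j$ and $0<r<j$. Its *flattening* $u^{[r]}$ is the matrix with entries $\hat u(\alpha\cup\beta)$, where $|\alpha|=r$ and $|\beta|=j-r$. The entry is zero if $\alpha$ and $\beta$ share an attribute. For $v$ and $w$ homogeneous of degrees $r$ and $j-r$,

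$$\mathbb E[uvw]=\hat v^{\top}u^{[r]}\hat w. \tag{3}$$

For $j\ge1$, let $\mathcal G_j$ consist of the elements of $\mathcal D_j$ whose flattenings all have operator norm tending to zero. Let $\mathcal G$ be the closed span of the spaces $\mathcal G_j$.

**Lemma 4** *The elements of $\mathcal G$ are jointly Gaussian with mean zero. Every element of every $\mathcal D_j$ is measurable with respect to $\mathcal G$.*

**Proof:** Constants $C$ may depend on $q$ and on the degrees and norms involved, but not on $t$.

*Measurability.* Suppose $u\in\mathcal D_j$ is orthogonal to all products $vw$ with $v\in\mathcal D_r$, $w\in\mathcal D_{j-r}$ and $0<r<j$. We claim that $u\in\mathcal G_j$.

Otherwise some flattening has largest singular value $\sigma_t\to\sigma>0$. Let $v_t,w_t$ be the functions given by its unit singular vectors. From $\hat v_t=u_t^{[r]}\hat w_t/\sigma_t$ we get

$$\mathrm{Inf}_i(v_t)\le2^j\,\mathrm{Inf}_i(u_t)/\sigma_t^2,$$

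and likewise for $w_t$. Both sequences are diffuse, and (3) gives $\mathbb E[uvw]=\sigma$, a contradiction.

Thus $\mathcal D_j$ is the closed span of $\mathcal G_j$ and the elements $\Pi_j(vw)$. Each of the latter differs from $vw$ by diffuse elements of lower degree. Measurability follows by induction on $j$.

*Products.* Let $u\in\mathcal G_j$ and $v\in\mathcal G_k$. We show that

$$uv=\mathbb E[uv]+\Pi_{j+k}(uv). \tag{4}$$

It suffices to prove $\mathbb E[u_tv_tw_t]\to0$ whenever $w_t$ has bounded norm and is homogeneous of degree $l$, with $0<l<j+k$. We omit the subscript $t$.

Expand all three functions in the basis. A term $\mathbb E[\phi_\alpha\phi_\beta\phi_\gamma]$ vanishes if some attribute occurs in just one index, or in exactly two with different basis functions. Otherwise it is bounded by $C$ and depends only on the set $K$ of attributes common to all three and on their basis functions.

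Fix $K$ and the three indices $\xi_1,\xi_2,\xi_3$ on it. The remaining sum is

$$\sum_{a,b,c}\hat u(\xi_1\cup a\cup b)\,\hat v(\xi_2\cup a\cup c)\,\hat w(\xi_3\cup b\cup c).$$

This is the trace of a product of three matrices, so it is bounded by the product of their Frobenius norms. Writing $D_K=\prod_{i\in K}D_i$, the nonempty sets $K$ contribute at most

$$C\sum_{K\ne\emptyset}\|D_Ku\|\,\|D_Kv\|\,\|D_Kw\|\le C\max_i\|D_iu\|\to0 .$$

Here we used Cauchy–Schwarz and $\sum_K\|D_Kv\|^2=2^k\|v\|^2$, with the corresponding identity for $w$.

For $K=\emptyset$ we have $|a|=(j+k-l)/2>0$ and $|b|+|c|=l>0$. Hence one of the first two matrices is a flattening. The trace is at most its operator norm times the Frobenius norms of the other two, and so tends to zero. This proves (4).

*Gaussian moments.* We integrate by parts, in the manner of Nualart and Ortiz-Latorre (2008). Let $N=\sum_iD_i$, which multiplies the part of degree $j$ by $j$. Let $\partial_iu$ be the change in $u$ when attribute $i$ is redrawn, and let $\mathbb E'$ average over the new value. Put

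$$\Gamma(u,v)=\tfrac12\big(uNv+vNu-N(uv)\big)=\tfrac12\sum_i\mathbb E'[\partial_iu\,\partial_iv].$$

Then $\mathbb E\,\Gamma(u,v)=\mathbb E[vNu]$, and

$$\Gamma(u,vw)-v\Gamma(u,w)-w\Gamma(u,v)=\tfrac12\sum_i\mathbb E'[\partial_iu\,\partial_iv\,\partial_iw].$$

By Hölder's inequality and hypercontractivity, the right side has norm at most

$$C\sum_i\|D_iu\|\,\|D_iv\|\,\|D_iw\|\le C\max_i\|D_iu\|.$$

So $\Gamma(u,\cdot)$ obeys the product rule in the limit whenever $u$ is diffuse.

For $u\in\mathcal G_j$ and $v\in\mathcal G_k$, equation (4) gives $\Gamma(u,v)=\frac{j+k}2\mathbb E[uv]=j\,\mathbb E[uv]$. Therefore, for $v_1,\dots,v_r\in\bigcup_k\mathcal G_k$,

$$\mathbb E[uv_1\cdots v_r]=\frac1j\,\mathbb E\,\Gamma(u,v_1\cdots v_r)=\sum_s\mathbb E[uv_s]\;\mathbb E\prod_{s'\ne s}v_{s'} .$$

This is Wick's recursion for the moments of a centered Gaussian vector, and those moments determine its distribution. Joint Gaussianity passes to the closed span. □

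### 4.3 The Limit Is a Half-Space

Throughout this subsection, $m$ and $q$ are fixed, the graphs $H_t$ are $m$-sparse, and

$$\delta_{H_t}(f_t)\to0,\qquad\max_i\mathrm{Inf}^*_i(f_t)\to0. \tag{5}$$

Put $f=\lim f_t$. Each $\lim\Pi_jf_t$ lies in $\mathcal D_j$. In Lemma 3, take the limit in $t$, then let $M\to\infty$, and then let $k\to\infty$. This shows that these parts sum to $f$ in $L^2$.

By Lemma 4, $f$ is measurable with respect to a subspace $W\subseteq\mathcal G$ that is the closed span of countably many homogeneous elements.

Let $\mathcal L$ be the set of limits of sequences $p_t\in L(H_t)$ of bounded norm. These limits exist because a clique has at most $m$ vertices. Let $\nu(w)$ be the $L^2$ distance from $w$ to $\mathcal L$.

Any sequence of blocks $S=(S_t)$ defines an orthogonal projection $E_S$ on $\mathcal G$. Indeed, averaging over $S_t$ does not increase influences, and it only sets some rows and columns of each flattening to zero. These projections commute.

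**Lemma 5** *There are sequences of disjoint blocks $S,T$ such that the probability of an XOR of $f_t$ across $(S_t,T_t)$ tends to zero, and every $w\in W$ satisfies*

$$\|(I-E_S)w\|^2\ge\kappa\|w\|^2,\qquad\|(I-E_T)w\|^2\ge\kappa\|w\|^2, \tag{6}$$

$$\|(I-E_S)(I-E_T)w\|^2\ge\kappa\,\nu(w)^2. \tag{7}$$

**Proof:** Choose a dense sequence $w^1,w^2,\dots$ in $W$, each member represented by a diffuse sequence of mean zero. For a fixed $t$, the three left sides are the sums of $\|w_R\|^2$ over the sets $R$ that meet $S$, meet $T$, and meet both.

Fix $k$ and $\zeta>0$. Let $\omega_i$ be the sum of $\mathrm{Inf}_j(w^l_t)$ over $l\le k$ and over $j$ equal to $i$ or to a child of $i$. Each $j$ is counted for at most $m$ vertices $i$. Hence $\sum_i\omega_i\le C_k$, independently of $t$, and $J=\{i:\omega_i>\zeta\}$ has at most $C_k/\zeta$ elements.

Draw the labels of Definition 4, conditioned on all labels in $J$ being 0. This has three consequences.

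1. The condition has probability at least $2^{-|J|}$, so the expected XOR probability still tends to zero.
2. The bounds (1) still hold for attributes outside $J$. By diffuseness, the sets $R$ meeting $J$ carry a vanishing part of each $w^l_t$. Also, the components indexed by cliques sum to an element of $L(H_t)$. So (6) and (7) hold for $w^1,\dots,w^k$ in expectation, up to an error tending to zero.
3. Changing the label of $i\notin J$ changes each of the $3k$ sums by at most $\omega_i$. By the Efron–Stein inequality, each sum has variance at most $\sum_{i\notin J}\omega_i^2\le\zeta C_k$.

Choose $\zeta$ small in terms of $k$, and apply the inequalities of Markov and Chebyshev. For all $t$ in a set belonging to the ultrafilter, some labelling has XOR probability at most $1/k$ and satisfies all $3k$ inequalities to within $1/k$.

For each $t$, use the blocks for the largest $k\le t$ that admits such a labelling, and empty blocks if there is none. The conclusions hold for every $w^l$, and by continuity on all of $W$. □

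For $h\in\mathcal G$, the Cameron–Martin shift $\tau_h$ acts on functions of $w_1,w_2,\ldots\in\mathcal G$ by

$$\tau_h\Phi(w_1,w_2,\dots)=\Phi(w_1+\langle w_1,h\rangle,\ w_2+\langle w_2,h\rangle,\dots).$$

It is well defined up to null sets, preserves order, and satisfies $\tau_h\tau_{h'}=\tau_{h+h'}$. Moreover, $\mathbb E\,\tau_hf=\mathbb E[f\exp(h-\|h\|^2/2)]$ (Janson, 1997, Chapter 14). The function $\tau_hf$ is measurable with respect to $W$ and depends only on the projection of $h$ onto $W$.

**Lemma 6** *Let $S,T$ be as in Lemma 5.*

*(a) For every $w\in W$, the function $f$ is independent of $(I-E_S)(I-E_T)w$.*

*(b) For every $h\in W$, either $\tau_hf\ge f$ almost surely or $\tau_hf\le f$ almost surely.*

**Proof:** Choose orthonormal bases $a,b,c,e$ for the closures of

$$E_SE_TW,\quad(I-E_S)E_TW,\quad E_S(I-E_T)W,\quad(I-E_S)(I-E_T)W .$$

These are independent sequences of independent standard normal variables. Their closed span contains $W$, so $f=\Phi(a,b,c,e)$ for a Borel function $\Phi$.

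Pairs $(x,x')$ again form $q$-bounded product spaces. Put

$$X_{00}=x,\qquad X_{10}=x^S,\qquad X_{01}=x^T,\qquad X_{11}=x^{S\cup T}.$$

Composing with $X_{rs}$ only renames attributes, so it preserves influences and the norms of flattenings. By Lemma 4 on the spaces of pairs, all variables $w\circ X_{rs}$ with $w\in\mathcal G$ are jointly Gaussian. Components on different sets of attributes are orthogonal. It follows that

$$f\circ X_{rs}=\Phi(a,b_r,c_s,e_{rs}),$$

where $a,b_0,b_1,c_0,c_1$ and the four $e_{rs}$ are independent copies of the corresponding sequences. By Lemma 5, these four values form an XOR with probability zero.

(a) Let $\pi(a,b,c)=\Pr_e[\Phi=1]$, and write $\pi_{rs}=\pi(a,b_r,c_s)$. The absence of XORs gives

$$\pi_{00}\pi_{11}(1-\pi_{01})(1-\pi_{10})=0\quad\text{almost surely}.$$

Two applications of Cauchy–Schwarz now give

$$\big(\mathbb E[\pi(1-\pi)]\big)^4\le\mathbb E\prod_{r,s}\pi_{rs}(1-\pi_{rs})=0 .$$

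Hence $f=\Psi(a,b,c)$ does not depend on $e$.

(b) For almost every $a$, the rows $\Psi(a,b_0,\cdot)$ and $\Psi(a,b_1,\cdot)$ are comparable for almost every $(b_0,b_1)$. That is, one dominates the other almost everywhere. Otherwise XORs would have positive probability.

Fix such an $a$. View $\Psi(a,b,\cdot)$ as a random element of the separable space $L^1$ of functions of $c$, and let $\Sigma_a$ be the support of its distribution. Comparability is a closed condition, so *every* two elements of $\Sigma_a$ are comparable.

Now let $h\in W$. By (6), the compression of $I-E_S$ to $W$ is invertible. So there is $w\in W$ such that $(I-E_S)w$ projects onto $h$. Shifting by $(I-E_S)w$ moves only $b$ and $e$, and therefore

$$\tau_hf=\Psi(a,b+h',c)$$

for a square-summable vector $h'$.

This shift preserves null sets. For almost every $(a,b)$, both $\Psi(a,b,\cdot)$ and $\Psi(a,b+h',\cdot)$ therefore lie in $\Sigma_a$ and are comparable. Put $B^+=\{\tau_hf>f\}$ and $B^-=\{\tau_hf<f\}$. Since $X_{00}$ and $X_{01}$ share $a$ and $b_0$,

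$$\Pr[X_{00}\in B^+,\ X_{01}\in B^-]=0. \tag{8}$$

Both events are measurable with respect to $W$. The two copies of $W$ in (8) have cross-covariance $K$, the compression of $E_T$ to $W$. By (6), $\|K\|\le\rho:=1-\kappa$.

The probability in (8) equals $\mathbb E[\mathbf 1_{B^+}U_K\mathbf 1_{B^-}]$, where $U_K$ is the Mehler operator of $K$. Mehler operators of contractions preserve nonnegativity and means, and $U_K=U_{\rho I}U_{K/\rho}$ (Janson, 1997, Chapter 4). For $\rho<1$, the operator $U_{\rho I}$ sends every nonzero nonnegative function to an almost surely positive one (Borell, 1982).

Thus, if $B^-$ has positive probability, (8) forces $B^+$ to have probability zero. □

**Lemma 7** *Either $f$ is constant, or $f=\operatorname{sign}(g-z)$ for a real number $z$ and a unit vector $g\in W$ with $\nu(g)=0$.*

**Proof:** Let $Q=\{h\in W:\tau_hf\ge f\}$. This set is closed under addition, and $Q\cup(-Q)=W$ by Lemma 6. The same lemma gives $Q=\{h\in W:\mathbb E\,\tau_hf\ge\mathbb Ef\}$, so $Q$ is topologically closed.

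If $h\in Q$ and $\tau_{h/k}f\le f$ for a positive integer $k$, then

$$f\le\tau_hf\le\tau_{h/k}f\le f.$$

Thus $h/k\in Q$ in every case, and $Q$ is a closed convex cone.

By the separation theorem, either $Q=W$ or $Q\subseteq\{h:\langle h,g\rangle\ge0\}$ for a unit vector $g\in W$. In the second case equality holds, because $Q\cup(-Q)=W$ and $Q$ is closed.

A function that is invariant under all shifts of a Gaussian coordinate does not depend on that coordinate. Kolmogorov's zero–one law now shows that $f$ is constant in the first case, and a nondecreasing function of $g$ in the second. A nonconstant $f$ is therefore $\operatorname{sign}(g-z)$.

Put $g'=(I-E_S)(I-E_T)g$. By Lemma 6(a) and joint Gaussianity,

$$0=\mathbb E[fg']=\langle g,g'\rangle\,\mathbb E[fg]=\|g'\|^2\,\mathbb E[fg].$$

Since $\mathbb E[fg]>0$, we have $g'=0$. Then (7) gives $\nu(g)=0$. □

### 4.4 The Main Theorem

**Theorem 1** *For all $m$, $q$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For any number of attributes, any $q$-bounded distribution, any $m$-sparse graph $H$ and any function $f$ with values $\pm1$,*

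$$\delta_H(f)\le\eta\quad\text{and}\quad\max_i\mathrm{Inf}^*_i(f)\le\eta\qquad\Longrightarrow\qquad\mathrm{err}_H(f)\le\varepsilon .$$

*If $H$ is the attribute graph of an ANB without V-structures, then under these hypotheses that ANB represents a function differing from $f$ with probability at most $\varepsilon$.*

**Proof:** Otherwise there is a sequence satisfying (5) with $\mathrm{err}_{H_t}(f_t)>\varepsilon$ for all $t$. Its limit $f$ is not constant, since constants belong to $L(H_t)$. By Lemma 7, $f=\operatorname{sign}(g-z)$, where $g$ is standard normal and $\nu(g)=0$.

Choose $p=\lim p_t\in\mathcal L$ so close to $g$ that

$$\Pr\big[\,|p-g|\ge|g-z|\,\big]<\varepsilon .$$

Outside this event, $f\cdot(p-z)>0$. Hence $\lim\Pr[f_t\cdot(p_t-z)\le0]<\varepsilon$. Since $p_t-z\in L(H_t)$, this is a contradiction. The last assertion follows from Lemma 1. □

Together with Lemma 2, this gives a test that reads four values of $f$ at a time. Among functions with sufficiently small influences, $O(1/\eta)$ repetitions distinguish those that the network represents from those on which its error must exceed $\varepsilon$.

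It also gives a form of the correspondence between functions and networks that Zhang and Ling sought.

**Definition 5** *The XOR width of $f$ is the least order of an ANB without V-structures whose attribute graph supports every XOR of $f$.*

The width is at least the order of $f$, since the attributes of a contained $m$-XOR must be pairwise adjacent.

**Corollary 1** *Every function represented by an ANB of order $m$ without V-structures has XOR width at most $m$. Conversely, every function with XOR width at most $m$ and influences at most $\eta(m,q,\varepsilon)$ is within $\varepsilon$ of a function represented by such an ANB of order at most $m$.*

**Proof:** The first statement follows from Lemmas 1 and 2. The second is Theorem 1 with $\delta_H(f)=0$. □

## 5. Representational Lower Bounds for General Functions

### 5.1 Functions with Influential Attributes

Given an ANB $G$ and a set $J$ of attributes, form $G^J$ as follows. Remove the arcs from attributes into $J$, join the members of $J$ completely in some order, and make them parents of every other attribute. If $G$ has order $m$ and no V-structures, then $G^J$ has order at most $m+|J|$ and no V-structures.

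**Theorem 2** *For all $m$, $q$ and $\varepsilon>0$ there are $k$ and $\eta>0$ with the following property. Let $G$ be an ANB of order at most $m$ without V-structures, with attribute graph $H$. If $\delta_H(f)\le\eta$ under a $q$-bounded distribution, then for some set $J$ of at most $k$ attributes, $G^J$ represents a function within $\varepsilon$ of $f$.*

**Proof:** Let $\eta_0$ be given by Theorem 1 for error $\varepsilon/3$. For an assignment $y$ to a set $J$, let $f^y$ be the restriction of $f$. Consider

$$\mathcal E(J)=\sum_R2^{-|R\setminus J|}\|f_R\|^2=\mathbb E_y\sum_R2^{-|R|}\|(f^y)_R\|^2\in[0,1].$$

For $J'\supsetneq J$, comparing the weights term by term gives

$$\mathcal E(J')-\mathcal E(J)\ge\mathbb E_y\max_{i\in J'\setminus J}\mathrm{Inf}^*_i(f^y).$$

Call $y$ bad if $f^y$ has an attribute of damped influence above $\eta_0$. Start with $J=\emptyset$. While the bad assignments have probability above $\varepsilon/3$, add one such attribute for each of them.

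A round adds at most $q^{|J|}$ attributes and increases $\mathcal E$ by at least $\varepsilon\eta_0/3$. The process therefore stops with $|J|\le k$, where $k$ depends only on $m$, $q$ and $\varepsilon$.

With probability at least $2^{-k}$, all labels in $J$ are 0. Conditioned on this event, Definition 4 becomes the same experiment for $H-J$ and a random restriction. Hence

$$\mathbb E_y\,\delta_{H-J}(f^y)\le2^k\eta .$$

Take $\eta=2^{-k}\eta_0\varepsilon/3$. Outside a set of assignments of probability $2\varepsilon/3$, Theorem 1 gives $p^y\in L(H-J)$ with error at most $\varepsilon/3$ for $f^y$. Put $p^y=1$ for the other assignments.

The score $\sum_y\mathbf 1[x_J=y]\,p^y$ has error at most $\varepsilon$. It is a sum of functions of cliques of the attribute graph of $G^J$, so Lemma 1 applies. □

### 5.2 The Hypotheses Are Needed

The following examples use binary attributes and the uniform distribution.

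Let $g$ be a function of $r$ attributes that is not linearly separable. For odd $N$, form $g_N$ by replacing each attribute with the majority of its own group of $N$ new attributes. All influences of $g_N$ tend to zero.

Any score that is a sum of one function per group has error at least $2^{-r}$ for $g_N$. To see this, choose in each group a random assignment with each majority value. On the $2^r$ combinations the score is linear, so it errs at least once. A random one of these combinations is a uniform example.

**Blocks are needed.** For $g=x_1x_2\vee x_3x_4$, the function $g_N$ has small influences and no XOR across two single attributes. Naive Bayes has error at least $1/16$ on it.

**Small influences and bounded order are needed.** Let $g$ be 2-asummable but not linearly separable. Then $g$ itself shows that Theorem 1 needs an assumption on influences. If each group of $g_N$ is made a clique, then $g_N$ has no unsupported XOR, yet its error stays at least $2^{-r}$. So $\eta$ must depend on $m$.

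**V-structures add a further obstruction.** Let $G$ have arcs $X_i\to Z_i\leftarrow Y_i$ for $i\le N$, with all values in $\{\pm1\}$. The graph governing its XORs is the moral graph, which also joins $X_i$ to $Y_i$. Put

$$g=N^{-1/2}\sum_iX_iY_i,\qquad f=\operatorname{sign}g.$$

This function has vanishing influences and no XOR unsupported by the moral graph. Nevertheless, the error of $G$ stays bounded away from zero as $N\to\infty$.

Suppose instead that the error tends to zero along a subsequence. Take the tables positive and scale the log-odds $s$ to have norm 1. The table of $Z_i$ contributes $a_i(X_i,Y_i)+Z_i\,b_i(X_i,Y_i)$. A log-ratio of two distributions cannot be strictly of one sign, so $|a_i|\le|b_i|$. Put $\lambda=\langle s,g\rangle$ and $u=s-\lambda g$. Then

$$\lambda^2\le\sum_i\|a_i\|^2\le\sum_i\|b_i\|^2\le\|u\|^2 .$$

Up to a constant, $u$ is a sum of independent terms, one for each triple, and it is uncorrelated with $g$. Split off the at most $\sqrt N$ terms of variance above $N^{-1/2}$. Their triples carry a vanishing part of $g$. Lindeberg's theorem for the remaining triples shows that, in the limit, $g$ is standard normal and independent of $u$.

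Vanishing error means $g(\lambda g+u)\ge0$ almost surely. Since $g$ takes arbitrarily small values of either sign, this forces $u=0$. Then $\lambda=0$ as well, contradicting $\|s\|=1$.

## 6. Conclusion

We proved a converse to the XOR bound for every ANB of bounded order without V-structures. Among functions with small influences, unsupported XORs are the only obstruction to approximate representation, and it is enough to know that they are rare. For arbitrary functions, a bounded number of additional common parents suffices. Theorem 1 applies equally to Markov network classifiers on any sparse graph.

The proof uses compactness and gives no explicit value for $\eta$. We do not know whether $\eta$ can be polynomial in $\varepsilon$. Two other questions remain open: whether the theorem holds when errors are measured under a distribution with dependent attributes, and which additional patterns characterize networks with V-structures.
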